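# The Exact Overparameterization Threshold for Unitary Synchronization on General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much overparameterization is needed to remove spurious local minima from least-squares synchronization over the unitary group $\mathrm U(r)$. Each unknown is relaxed to an $r\times p$ complex matrix with orthonormal rows, and the measurement graph is arbitrary. McRae and Boumal proved that, with exact measurements, the landscape is benign on every connected graph when $2p\ge 3r$. They conjectured that $p\ge r+1$ suffices, by analogy with the real case, where the threshold is simple connectivity of the search space. We disprove this conjecture for every $r\ge3$ and show that $2p\ge3r$ is necessary. For each $\varepsilon>0$ we construct a single unweighted graph, independent of $r$ and $p$, that has a spurious local minimizer whenever $r\le p\le(3/2-\varepsilon)r$. This minimizer is uncorrelated with the ground truth, persists under small measurement errors, and traps gradient flow with positive probability. We also show that no overparameterization is needed over the quaternions. This determines the threshold for all three families of Stiefel manifolds.

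## 1 Introduction

Group synchronization is the task of learning $n$ unknown transformations from measurements of some of their pairwise ratios. It arises in phase estimation [20], community detection [1], and localization and mapping [19]. The gradient flow of its loss is the Kuramoto model or a matrix version of it [12, 15], and such flows also model the clustering of tokens in transformers [6]. Concretely, let $G=([n],\mathcal E)$ be a connected graph and let $Z_1,\dots,Z_n\in\mathrm U(r)$ be unknown. The learner observes $R_{uv}\approx Z_uZ_v^*$ on each edge and fits the unknowns by least squares. This loss can have spurious local minima even when the measurements are exact.

The usual response is to overparameterize. Following Burer and Monteiro [4], one replaces $\mathrm U(r)$ by the Stiefel manifold $\mathrm{St}(r,p):=\{X\in\mathbb C^{r\times p}: XX^*=I_r\}$ with $p\ge r$, and solves
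$$
\min_{Y\in\mathrm{St}(r,p)^n}\ F(Y):=\frac1n\sum_{\{u,v\}\in\mathcal E}\|Y_u-R_{uv}Y_v\|_F^2. \tag{1}
$$
For generic cost matrices, factorizations of this type have no spurious local minima once $p$ is of order $r\sqrt n$ [3], and a rank growing like $\sqrt n$ is needed in general [24]. Much smaller ranks suffice when a certain Laplacian is well conditioned [10, 11, 16, 18], as happens for complete graphs and good expanders. Those results do not cover sparse, poorly connected measurement graphs, although a few extra columns seem to suffice there in practice [19]. We therefore ask:

*With exact measurements, what is the smallest $p$ for which problem (1) has no spurious local minima on any connected graph?*

Over the reals the answer is known. Markdahl, Thunberg and Gonçalves treated spheres [14] and then the range $2p\ge3(r+1)$ [15]. McRae and Boumal [17] improved this to $p\ge r+2$, which is exactly when the real Stiefel manifold is simply connected. Below that threshold, a long cycle wound around a noncontractible loop gives a spurious minimum [13].

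Over the complex numbers, McRae and Boumal proved that $2p\ge3r$ is sufficient. Since $\mathrm{St}(r,p)$ is simply connected as soon as $p\ge r+1$, they conjectured that this is the correct condition [17, Section 1.3]. They also noted that cycles are not expected to give counterexamples and that it is unclear which graphs to try instead. The first open case is $r=3$, $p=4$. To our knowledge, no spurious local minimum was known for any $p\ge r+1$.

Our construction places the vertices of the graph on Stiefel manifolds and lets each vertex carry its own position. It uses two kinds of moves. One tilts a row out of the current row space, and the other multiplies all rows by a common phase. When the two are balanced, the coordinates are the lowest nonconstant eigenfunctions of the Laplacian, so only the mean of a perturbation can lower the loss. The constraint $Y_vY_v^*=I$ ties this mean to quadratic eigenfunctions, whose cost exceeds the gain when $2p<3r$.

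Several ingredients have earlier sources. Deducing the stability of an identity map from a first eigenvalue is a classical idea in the theory of harmonic maps [8, 21]. Our passage to finite graphs uses positive cubature [22] and the replacement of vertices by cliques, a device familiar from Kuramoto networks [23].

### 1.1 Main contributions

- We give a spectral criterion under which a configuration built from Laplacian eigenvectors is a spurious second-order critical point (Proposition 2.1). It yields a weighted counterexample to the conjecture that can be checked by hand (Example 2.1).
- We construct spurious local minimizers on unweighted graphs whenever $r\le p<3r/2$ (Theorem 3.1). The graph depends only on a bound for $p/r$. The minimizers persist under small noise (Corollary 3.1) and obstruct randomly initialized gradient flow (Corollary 3.2).
- Combined with the sufficient condition of [17], this shows that $2p\ge3r$ is the exact complex threshold. We also settle the quaternionic case (Theorem 4.1).

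Section 2 sets up the model and the criterion. Sections 3 and 4 state the lower bound and the exact thresholds, and Section 5 lists open questions. The main proofs are in Section 6. Appendix A proves the auxiliary lemmas, and Appendix B records standard facts.

We write $\bar A$ and $A^*$ for the conjugate and the conjugate transpose. For functions on $[n]$, $\mathbb E$ denotes the average over vertices. For matrix-valued functions we set $\langle V,W\rangle:=\mathbb E\operatorname{Re}\operatorname{tr}(VW^*)$ and $\|V\|^2:=\langle V,V\rangle$. Spaces of scalar functions are complex vector spaces, and operators on them act entrywise on matrix-valued functions. A polynomial is a polynomial in the entries and their conjugates, unless stated otherwise. Integrals over Stiefel manifolds use the invariant probability measure.

## 2 Model Setup and Stability

### 2.1 The Overparameterized Model

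**Definition 2.1 (Benign Landscape).** A point is *second-order critical* if the Riemannian gradient of $F$ vanishes there and the Riemannian Hessian is positive semidefinite. It is *spurious* if it is not a global minimizer. The pair $(r,p)$ is *benign* if problem (1) with exact measurements has no spurious second-order critical point on any connected graph.

Graphs are simple and unweighted unless we say otherwise. In a weighted graph, each term of (1) is multiplied by a positive edge weight. The same definitions apply over $\mathbb R$ and over the quaternions $\mathbb H$.

**Theorem 2.1 (McRae and Boumal [17, Theorems 1 and 4]).** *Over $\mathbb R$, the pair $(r,p)$ is benign if $p\ge r+2$. Over $\mathbb C$, it is benign if $2p\ge3r$.*

Substituting $Z_v^*Y_v$ for $Y_v$ lets us assume $Z_v=I$ for all $v$. With exact measurements we then have $F(Y)=\langle Y,LY\rangle$, where $L$ is the graph Laplacian. The global minimizers are the constant configurations. The correlation of $Y$ with the ground truth is $\|\mathbb EY\|_F^2/r\in[0,1]$. A perturbation $V$ is tangent at $Y$ if
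$$
V_vY_v^*+Y_vV_v^*=0\quad\text{for all }v. \tag{2}
$$

The loss is invariant under $Y_v\mapsto gY_vh$ with $(g,h)\in\mathrm U(r)\times\mathrm U(p)$. We call a second-order critical point $Y$ *nondegenerate* if the kernel of its Hessian is the tangent space of its orbit, namely
$$
\{AY+YB:\ A,B\text{ constant and skew-Hermitian}\}.
$$
Such a point is a local minimizer, and it is strict up to this symmetry (Lemma B.3).

Suppose that $Y$ is feasible and $LY=\lambda Y$. Every feasible $Y'$ satisfies $\|Y'\|^2=r$, so
$$
F(Y')-F(Y)=\langle Y'-Y,(L-\lambda)(Y'-Y)\rangle. \tag{3}
$$
Hence $Y$ is critical, and its Hessian is the form $2\langle V,(L-\lambda)V\rangle$ on the tangent space.

### 2.2 A Stability Criterion

Let $\lambda$ be the smallest nonzero eigenvalue of $L$ and let $\mathcal H$ be its eigenspace. The quadratic form
$$
Q(f):=\lambda^{-1}\langle f,Lf\rangle-\|f\|^2+|\mathbb Ef|^2
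$$
is nonnegative and vanishes exactly on $\mathbb C1\oplus\mathcal H$. We extend it to matrix-valued functions by summing over entries.

**Proposition 2.1 (Stability Criterion).** *Let $G$ be connected, possibly weighted. Let $Y$ be feasible with all entries in $\mathcal H$, and put $P_v:=Y_v^*Y_v$. Let $\mathcal A$ be a space of functions containing the entries of $P-\mathbb EP$, and let $\mathcal B$ be a space containing all products of two entries of $Y$. Write $\Pi_{\mathcal A}$ and $\Pi_{\mathcal B}$ for the orthogonal projections. Suppose that $\kappa\ge0$ and $\alpha,\beta>0$ satisfy*
$$
\mathbb EP\succeq\frac{I_p}{1+\kappa},\qquad Q(f)\ge\alpha\|\Pi_{\mathcal A}f\|^2+\beta\|\Pi_{\mathcal B}f\|^2\ \text{ for all }f, \tag{4}
$$
*and*
$$
\rho:=\frac\kappa\alpha+\frac{1+\kappa}\beta<1. \tag{5}
$$
*Then $Y$ is a spurious second-order critical point with $\mathbb EY=0$. Every element of the kernel of its Hessian has all its entries in $\mathcal H$.*

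We prove this in Section 6.1. Its simplest application already goes past the topological threshold.

**Example 2.1 (A Discrete Torus).** Let $p\ge2$ and take the vertex set $\mathbb Z_6^p$. Join $v$ to each $v\pm e_s$ with weight 2, and to $v\pm(1,\dots,1)$ with weight 1. Put $\zeta=e^{i\pi/3}$. The character $v\mapsto\zeta^{\xi\cdot v}$ has eigenvalue
$$
2\sum_s g(\xi_s)+g\Big(\sum_s\xi_s\Big),\qquad (g(0),\dots,g(5))=(0,1,3,4,3,1).
$$
This equals 3 for $\xi=\pm e_s$ and is at least 4 for every other $\xi\ne0$. Thus $\lambda=3$.

Let $X$ consist of $r$ rows of the $p\times p$ unitary Fourier matrix, and set
$$
Y_v=X\operatorname{diag}(\zeta^{v_1},\dots,\zeta^{v_p}).
$$
Then $\mathbb EP=(r/p)I$. Let $\mathcal A$ be spanned by the characters $\xi=e_s-e_t$ with $s\ne t$, which have eigenvalue 4. Let $\mathcal B$ be spanned by the characters $\xi=e_s+e_t$, which have eigenvalue 7 or 9. Condition (4) holds with $\kappa=(p-r)/r$, $\alpha=1/3$ and $\beta=4/3$, and (5) becomes $\kappa<1/15$. In particular, there is a spurious second-order critical point for $(r,p)=(16,17)$.

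## 3 Lower Bounds

Reaching the ratio $3/2$ requires a different graph. The following theorem is our main result.

**Theorem 3.1.** *For every integer $J\ge1$ there is a connected, simple, unweighted graph $G_J$ with the following property. Whenever*
$$
1\le r\le p\le\frac{3J+1}{2J+1}\,r,
$$
*problem (1) on $G_J$ with exact measurements has a nondegenerate spurious local minimizer whose correlation with the ground truth is zero.*

The proof is in Section 6.2.

**Remark 3.1.**

(i) Since $(3J+1)/(2J+1)$ increases to $3/2$, the theorem covers every pair with $r\le p<3r/2$. The single graph $G_1$ refutes the conjecture of [17] for all $r\ge3$.

(ii) The size of $G_J$ does not grow with $r$. Even on a fixed graph, the number of extra columns must therefore be proportional to $r$.

(iii) The manifold $\mathrm{St}(r,p)$ is $2(p-r)$-connected [7, Section 4.2]. Spurious minima thus occur on Stiefel manifolds whose homotopy groups vanish up to any prescribed degree.

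Because the minimizers are nondegenerate, they are not artifacts of exact data or of a special starting point. The next two corollaries are proved in Section 6.3.

**Corollary 3.1 (Small Noise).** *For $J,r,p$ as in Theorem 3.1, there is $\varepsilon>0$ such that problem (1) on $G_J$ has a spurious local minimizer whenever $\max_{\{u,v\}\in\mathcal E}\|R_{uv}-Z_uZ_v^*\|_F\le\varepsilon$.*

**Corollary 3.2 (Random Initialization).** *For $J,r,p$ as in Theorem 3.1, there are $c,w>0$ such that the following holds for every $M\ge1$. Arrange $M$ copies of $G_J$ in a chain, joining consecutive copies by one edge of weight $w$. With exact measurements and independent uniform initial values, the Riemannian gradient flow of $F$ converges to a global minimizer with probability at most $e^{-cM}$.*

The case $M=1$ says that the $\mathrm{St}(r,p)$-valued Kuramoto network on the unweighted graph $G_J$ fails to synchronize with positive probability.

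## 4 The Exact Threshold

We can now describe the benign pairs over all three division algebras.

**Theorem 4.1.** *Let $1\le r\le p$. The pair $(r,p)$ is benign exactly under the condition in the last column.*

| Scalars | Stiefel manifold is simply connected | $(r,p)$ is benign |
|---|---|---|
| $\mathbb R$ | $p\ge r+2$ | $p\ge r+2$ |
| $\mathbb C$ | $p\ge r+1$ | $2p\ge3r$ |
| $\mathbb H$ | always | always |

The real row is due to [13, 17] and is listed for comparison. In the complex row, sufficiency is Theorem 2.1 and necessity is Theorem 3.1. The quaternionic row is proved in Section 6.4, using the random tangent direction that [17] introduced for the real case.

**Remark 4.1.**

(i) The real dimension of $\mathrm{St}(r,p)$ is $2rp-r^2$. The complex relaxation is therefore benign exactly when its dimension is at least twice that of $\mathrm U(r)$. For $\mathrm U(3)$, where [17, Table 1] leaves open the values 4 and 5, the smallest benign rank is 5.

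(ii) For $p\ge r+1$, the obstruction comes from the parameter sharing in a complex matrix. Write the minimizer of Theorem 3.1 in terms of real $2r\times2p$ matrices. It is still a Laplacian eigenvector, so it is critical for the real problem by (3). Since $2p\ge2r+2$, Theorem 2.1 shows that it is a strict saddle there.

## 5 Concluding Remarks

We have shown that unitary synchronization on arbitrary graphs needs $\lceil3r/2\rceil$ columns for a benign landscape. The factor $3/2$, which could be removed from the early real results, is intrinsic to the complex problem.

Three questions remain. First, our proof gives no useful bound on the size of $G_J$, and the smallest counterexample for $(r,p)=(3,4)$ is unknown. Second, one extra column may still suffice on natural classes of graphs, such as planar graphs. Third, the constants in Corollaries 3.1 and 3.2 come from compactness, and it would be useful to know how they depend on $r$.

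## 6 Proofs of Main Results

### 6.1 Proof of Proposition 2.1

The entries of $Y$ lie in $\mathcal H$, so $\mathbb EY=0$ and $F(Y)=\lambda r>0$. By (3), $Y$ is critical and its Hessian equals $2\lambda\big(Q(V)-\|\mathbb EV\|_F^2\big)$.

Let $V$ be tangent. Put $W:=\mathbb EV$, $\Sigma:=\mathbb EP$ and $\Gamma:=W\Sigma^{-1}$. At each vertex, $\Gamma Y^*+Y\Gamma^*$ is Hermitian and $VY^*$ is skew-Hermitian. Hence $V$ is orthogonal to
$$
(\Gamma Y^*+Y\Gamma^*)Y=W+\Gamma(P-\Sigma)+Y\Gamma^*Y,
$$
which gives
$$
\|W\|_F^2=-\langle V,\Gamma(P-\Sigma)\rangle-\langle V,Y\Gamma^*Y\rangle. \tag{6}
$$
Using $P^2=P$, $YY^*=I$ and (4), we obtain
$$
\|\Gamma(P-\Sigma)\|^2=\operatorname{tr}\big(W(\Sigma^{-1}-I)W^*\big)\le\kappa\|W\|_F^2,
$$
$$
\|Y\Gamma^*Y\|^2=\operatorname{tr}\big(W\Sigma^{-1}W^*\big)\le(1+\kappa)\|W\|_F^2.
$$
These two functions have their entries in $\mathcal A$ and $\mathcal B$, respectively. By (6), two applications of the Cauchy–Schwarz inequality, and (4),
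$$
\|W\|_F\le\sqrt\kappa\,\|\Pi_{\mathcal A}V\|+\sqrt{1+\kappa}\,\|\Pi_{\mathcal B}V\|\le\sqrt{\rho\,Q(V)}.
$$
The Hessian is therefore at least $2\lambda(1-\rho)Q(V)\ge0$. If it vanishes at $V$, then $Q(V)=0$ and $W=0$, so the entries of $V$ lie in $\mathcal H$. $\square$

### 6.2 Proof of Theorem 3.1

We first build a differential operator with the spectral properties that Proposition 2.1 requires. We then transfer these properties to a finite graph, keeping the eigenfunctions exact.

**STEP 1. An operator on one Stiefel manifold.** In this step $r,p$ are arbitrary with $q:=p-r\ge1$. Regard $X\in\mathrm{St}(r,p)$ as the first $r$ rows of $U\in\mathrm U(p)$. Let $\mathrm U(p)$ act on functions by $(g\cdot f)(U)=f(g^\top U)$. The matrix units then act as derivations $E_{ab}$, with
$$
E_{ab}U_{cs}=\delta_{bc}U_{as},\qquad E_{ab}\bar U_{cs}=-\delta_{ac}\bar U_{bs}. \tag{7}
$$
Define
$$
\mathcal D:=\frac1q\sum_{a\le r<b}(E_{ab}E_{ba}+E_{ba}E_{ab}),\qquad\mathcal K:=\sum_{a\le r}E_{aa}. \tag{8}
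$$
The operator $-\mathcal D$ generates a diffusion that tilts rows out of the row space, and $i\mathcal K$ generates multiplication of $X$ by a phase.

**Lemma 6.1 (Low Spectrum).** *The operators $\mathcal D$ and $\mathcal K$ are symmetric, commute, and preserve the polynomials of degree at most $D$ on $\mathrm{St}(r,p)$, for every $D$. Let $f\ne0$ be a polynomial with $\mathcal Df=\ell f$ and $\mathcal Kf=kf$.*

*(i) The numbers $q\ell$ and $k$ are integers, and $\ell\ge|k|$.*

*(ii) If $k=0$, then $f$ is constant or $\ell\ge2$.*

*(iii) If $\ell=|k|=1$, then $f$ is a linear combination of the entries of $X$ or of $\bar X$.*

*Moreover, a product of $k$ entries of $X$ has eigenvalues $(k,k)$, and the entries of $X^*X-(r/p)I$ have eigenvalues $(2p/q,0)$.*

The proof is in Appendix A.1. On the circle $\mathrm{St}(1,1)$ we instead define $\mathcal Kz^k=kz^k$ and $\mathcal D=\mathcal K^2$.

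**STEP 2. Coupling the factors through one phase.** Fix $J$, put $\kappa:=J/(2J+1)$, and let
$$
\Omega:=\prod_{j=0}^J\mathrm{St}(r_j,p_j),\qquad r_j:=2j+1,\quad p_j:=3j+1.
$$
Write $(X_0,\dots,X_J)$ for a point of $\Omega$. We use the following spaces of functions on $\Omega$:

- $\mathcal H$ is spanned by the entries of all $X_j$ and $\bar X_j$.
- $\mathcal A$ is spanned by the entries of all $X_j^*X_j-(r_j/p_j)I$.
- $\mathcal B$ is spanned by all products of an entry of $X_j$ and an entry of $X_{j'}$, where $j=j'$ is allowed.

These spaces and the constants are mutually orthogonal. This follows from invariance under a common phase and from $\int X_j^*X_j=(r_j/p_j)I$.

Since $\kappa<1/2$,
$$
\kappa^2+\frac{1+\kappa}2=1-\frac{(1-2\kappa)(1+\kappa)}2<1. \tag{9}
$$
We may therefore fix $0<\alpha<1/\kappa$ and $0<\beta<2$ that satisfy (5). Put $\Pi:=\alpha\Pi_{\mathcal A}+\beta\Pi_{\mathcal B}$. Call a symmetric operator $\Lambda$ *admissible with value* $\lambda>0$ if, for some $\gamma>0$,
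$$
\Lambda1=0,\qquad\Lambda=\lambda\ \text{ on }\mathcal H,\qquad\lambda^{-1}\Lambda\succeq(1+\gamma)I+\Pi\ \text{ on }\mathcal R:=(\mathbb C1\oplus\mathcal H)^\perp. \tag{10}
$$

Choose $\theta\in(0,1)$ so close to 1 that $(2+4\theta)/(1+\theta)>1+\beta$. Let $\mathcal D_j,\mathcal K_j$ be the operators of Step 1 on the $j$-th factor, and set
$$
\mathcal L:=\sum_{j=0}^J\mathcal D_j+\theta\Big(\sum_{j=0}^J\mathcal K_j\Big)^2,\qquad\lambda_0:=1+\theta.
$$
We claim that $\mathcal L$, acting on polynomials, is admissible with value $\lambda_0$.

The polynomials have an orthogonal basis of products of joint eigenfunctions. Such a product has eigenvalue $\sum_j\ell_j+\theta(\sum_jk_j)^2$, and each nonconstant factor has $\ell_j\ge1$ by Lemma 6.1. The eigenvalue is at least 2 if there are two or more nonconstant factors, or exactly one with $|k_j|\ne1$. If there is exactly one and it has $|k_j|=1$, then either the product lies in $\mathcal H$, with eigenvalue $\lambda_0$, or $\ell_j\ge1+1/J$.

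By the last part of Lemma 6.1, $\mathcal A$ and $\mathcal B$ are spanned by eigenfunctions. Hence $\mathcal R$ splits into three orthogonal invariant subspaces, on which
$$
\mathcal L\succeq\begin{cases}
2(3J+1)/J=2(1+1/\kappa)&\text{on }\mathcal A,\\
2+4\theta&\text{on }\mathcal B,\\
\min\{2,\lambda_0+1/J\}&\text{on }\mathcal R\cap(\mathcal A\oplus\mathcal B)^\perp.
\end{cases} \tag{11}
$$
After division by $\lambda_0<2$, these bounds strictly exceed $1+\alpha$, $1+\beta$ and $1$, respectively. This proves the claim.

**STEP 3. Passing to a finite graph.** Suppose a map $[n]\to\Omega$ is such that vertex averages equal integrals for all polynomials of degree at most 4. Polynomials of degree at most 2 then embed isometrically into the functions on $[n]$. Condition (10) thus makes sense on $[n]$, with the orthogonal complement taken among all functions on $[n]$.

**Lemma 6.2 (Exact Discretization).** *There are a connected, simple, unweighted graph $G_J$ on some $[n]$ and a map $[n]\to\Omega$ as above such that the Laplacian of $G_J$ is admissible.*

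The proof is in Appendix A.2. By (10), the value $\lambda$ of this Laplacian is its smallest nonzero eigenvalue, the corresponding eigenspace is $\mathcal H$, and the second inequality in (4) holds. Nothing so far depends on the pair $(r,p)$ in the theorem.

**STEP 4. The spurious minimizer.** Let $r,p$ be as in Theorem 3.1, and put $q:=p-r$ and $m:=r-2q$. The hypothesis $q\le\kappa r$ gives $m\ge1$ and $q\le Jm$. Choose $j_1,\dots,j_m\in\{0,\dots,J\}$ with sum $q$, and define
$$
Y:=X_{j_1}\oplus\dots\oplus X_{j_m}. \tag{12}
$$
This block-diagonal matrix has $2q+m=r$ orthonormal rows and $3q+m=p$ columns. Evaluating it at the vertices gives a feasible configuration with entries in $\mathcal H$. Moreover,
$$
\mathbb EP=\bigoplus_{a=1}^m\frac{r_{j_a}}{p_{j_a}}I\succeq\frac I{1+\kappa}.
$$
The entries of $P-\mathbb EP$ lie in $\mathcal A$, and products of two entries of $Y$ lie in $\mathcal B$. By Proposition 2.1, $Y$ is a spurious second-order critical point with $\mathbb EY=0$.

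Now let $V$ lie in the kernel of the Hessian, so that its entries lie in $\mathcal H$. The entries of $VY^*+YV^*$ are polynomials of degree at most 2 that vanish at every vertex. By the isometry of Step 3, they vanish on all of $\Omega$. The following lemma, proved in Appendix A.3, therefore applies.

**Lemma 6.3 (Rigidity).** *Let $Y$ be given by (12). If $V$ has its entries in $\mathcal H$ and $VY^*+YV^*=0$ on $\Omega$, then $V=AY+YB$ for constant skew-Hermitian matrices $A$ and $B$.*

Conversely, all such directions lie in the kernel by the invariance of $F$. Thus $Y$ is nondegenerate, and it is a local minimizer by Lemma B.3. $\square$

### 6.3 Proofs of Corollaries 3.1 and 3.2

Let $F$ be the loss on $G_J$ with exact measurements. Let $\mathcal O$ be the orbit of the minimizer $Y$, and put $F_0:=F(Y)>0$. Lemma B.3 gives a compact neighborhood $\mathcal N$ of $\mathcal O$ such that $F>F_0$ and $\operatorname{grad}F\ne0$ on $\mathcal N\setminus\mathcal O$. Fix $0<\delta<F_0/2$ with $F\ge F_0+3\delta$ on $\partial\mathcal N$.

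**Proof of Corollary 3.1.** For small $\varepsilon$, the noisy loss differs from $F$ by at most $\delta$ everywhere. It is then at most $F_0+\delta$ at $Y$ and at least $F_0+2\delta$ on $\partial\mathcal N$. Its minimum over $\mathcal N$ is therefore attained in the interior. This minimum is at least $F_0-\delta>\delta$, whereas the noisy loss of a constant configuration is at most $\delta$. $\square$

**Proof of Corollary 3.2.** The set $\mathcal U:=\{Y'\in\mathcal N:F(Y')<F_0+\delta\}$ is open and nonempty. On its compact boundary we have $F=F_0+\delta$ and $\|\operatorname{grad}F\|\ge g$ for some $g>0$.

Consider a trajectory with velocity $-\operatorname{grad}F+e(t)$, where $\|e(t)\|<g$. Whenever it is on $\partial\mathcal U$,
$$
\frac{dF}{dt}\le-\|\operatorname{grad}F\|\big(\|\operatorname{grad}F\|-\|e\|\big)<0.
$$
At a first exit time from $\mathcal U$ this derivative would be nonnegative. Hence a trajectory that starts in $\mathcal U$ stays there.

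In our normalization, the gradient at a vertex $v$ is the tangent projection of $2(LY)_v$, regardless of the number of vertices. Each copy in the chain meets at most two joining edges, so it follows a trajectory of the above form with $\|e(t)\|\le8w\sqrt r$. Choose $w<g/(8\sqrt r)$. If some copy starts in $\mathcal U$, its loss stays at least $F_0$, and the flow cannot converge to a global minimizer. The copies start in $\mathcal U$ independently, each with some probability $c>0$. The probability that none does is $(1-c)^M\le e^{-cM}$. $\square$

### 6.4 Proof of Theorem 4.1

Only the quaternionic row remains. Let $Y$ be second-order critical. Let $\Gamma\in\mathbb H^{r\times p}$ have independent entries, each with four independent $N(0,1/4)$ components, and let $\mathbb E_\Gamma$ denote expectation over $\Gamma$. An entry $g$ satisfies
$$
\mathbb E_\Gamma[\bar gag]=\operatorname{Re}a,\qquad\mathbb E_\Gamma[gag]=\tfrac14(a+\mathrm ia\mathrm i+\mathrm ja\mathrm j+\mathrm ka\mathrm k)=-\tfrac12\bar a\qquad(a\in\mathbb H).
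$$
For matrices $A,B$ of compatible sizes, it follows that
$$
\mathbb E_\Gamma[\Gamma\Gamma^*]=pI,\qquad\mathbb E_\Gamma[\Gamma A\Gamma]=-\tfrac12A^*,\qquad\mathbb E_\Gamma[\Gamma^*B\Gamma]=(\operatorname{Re}\operatorname{tr}B)I.
$$
The direction $V_v:=\Gamma-Y_v\Gamma^*Y_v$ satisfies (2). With $\tau_{uv}:=\operatorname{Re}\operatorname{tr}(Y_uY_v^*)\le r$, these identities give
$$
\mathbb E_\Gamma[V_uV_v^*]=(p+1)I+\tau_{uv}Y_uY_v^*,\qquad\mathbb E_\Gamma[V_vV_v^*]=(p+1+r)I.
$$
Consider the feasible curve
$$
(I+t^2V_vV_v^*)^{-1/2}(Y_v+tV_v)=Y_v+tV_v-\tfrac{t^2}2V_vV_v^*Y_v+O(t^3).
$$
Along it, the coefficient of $t^2$ in $F=\frac2n\sum_{\mathcal E}(r-\tau_{uv})$ is nonnegative for every $\Gamma$. Its expectation is
$$
\frac2n\sum_{\{u,v\}\in\mathcal E}\big[(p+1+r)\tau_{uv}-(p+1)r-\tau_{uv}^2\big]=-\frac2n\sum_{\{u,v\}\in\mathcal E}(r-\tau_{uv})(p+1-\tau_{uv}).
$$
Since $p+1-\tau_{uv}\ge1$, we must have $\tau_{uv}=r$ on every edge. Hence $F(Y)=0$. $\square$

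## Appendix A Proofs of Auxiliary Results

### A.1 Proof of Lemma 6.1

We use the facts in Lemma B.1. Put $C_m:=\sum_{a,b\le m}E_{ab}E_{ba}$. Functions of $X$ are annihilated by $E_{bb'}$ for $b,b'>r$, so on such functions
$$
q\mathcal D=C_p-C_r=2\sum_{a\le r<b}E_{ba}E_{ab}+q\mathcal K. \tag{13}
$$
The polynomials of degree at most $D$ in $X$ are preserved by left multiplication by $\mathrm U(r)$, and hence by $C_r$ and $\mathcal K$. They are also preserved by right multiplication by $\mathrm U(p)$, and hence by $C_p$. These three operators are symmetric, commute with each other and with $\mathrm U(r)$, and have integer eigenvalues. This proves the first assertion and the integrality in (i).

Decompose the joint eigenspace of $(\ell,k)$ into irreducible $\mathrm U(r)$-modules. Let $h$ be a unit highest weight vector of one summand, and let $\nu\in\mathbb Z^r$ be its weight, so that $\sum_a\nu_a=k$. For $a\le r<b$, the commutation relation gives
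$$
\|E_{ba}h\|^2-\|E_{ab}h\|^2=\nu_a.
$$
By (8),
$$
\ell=\frac1q\sum_{a\le r<b}\big(\|E_{ab}h\|^2+\|E_{ba}h\|^2\big)\ge\sum_{a\le r}|\nu_a|\ge|k|.
$$
This proves (i).

For (ii), let $k=0$ and $\ell<2$. The last display forces $\nu=0$. Hence $C_rh=0$, $C_ph=q\ell h$ and $\sum_{a\le p}E_{aa}h=0$. Every $\mathrm U(p)$-isotypic component of $h$ therefore has Casimir eigenvalue $q\ell<2p$ and a highest weight $\mu$ with $\sum_a\mu_a=0$. If $\mu\ne0$, then $\mu_1\ge1$ and $\mu_p\le-1$, so
$$
\sum_a\mu_a^2+\sum_{a<b}(\mu_a-\mu_b)\ge2+(p-1)(\mu_1-\mu_p)\ge2p,
$$
a contradiction. Thus every summand consists of constants.

For (iii), let $\ell=k=1$. By (13), $E_{ab}h=0$ for $a\le r<b$. Hence $h$ is a highest weight vector for $\mathrm U(p)$, of weight $(\nu,0,\dots,0)$. This weight is nonincreasing, ends in zero and has sum 1, so it is $(1,0,\dots,0)$. Therefore $h$ is linear in the first row of $X$, and the summand it generates is linear in $X$. The case $k=-1$ follows by conjugation.

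Finally, by (7), products of entries of $X$ are annihilated by $E_{ab}$ for $a\le r<b$, so (13) gives their eigenvalues. For $P=X^*X$, formula (7) gives $\mathcal KP=0$ and
$$
E_{ba}E_{ab}P_{st}=\bar U_{as}U_{at}-\bar U_{bs}U_{bt}\qquad(a\le r<b).
$$
Summing over $a$ and $b$ yields $q\mathcal DP=2\big(qP-r(I-P)\big)=2p\big(P-(r/p)I\big)$. $\square$

### A.2 Proof of Lemma 6.2

**STEP 1. A Markov operator.** For $t>0$, the operator $T:=e^{-t\mathcal L}$ on polynomials extends to a self-adjoint operator on $L^2(\Omega)$ with $0\preceq T\preceq I$ and $T1=1$.

It maps nonnegative polynomials to nonnegative polynomials. Indeed,
$$
-2(E_{ab}E_{ba}+E_{ba}E_{ab})=(E_{ab}-E_{ba})^2+(iE_{ab}+iE_{ba})^2,\qquad-\mathcal K^2=(i\mathcal K)^2.
$$
So $-\mathcal L$ is a sum of squares of generators of one-parameter groups of translations of $\prod_j\mathrm U(p_j)$. The exponential of each square is a Gaussian average of translations. The Lie product formula, applied on the polynomials of bounded degree on this group, gives the assertion.

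The function $s\mapsto(1-e^{-ts})/(1-e^{-t\lambda_0})$ is increasing and tends to $s/\lambda_0$ as $t\downarrow0$. Applying it to the three bounds in (11) shows that, for small $t$, the operator $I-T$ is admissible with value $\lambda_1:=1-e^{-t\lambda_0}$. Fix such a $t$, and let $\gamma$ be as in (10). Then
$$
0\preceq T\preceq\eta I-\lambda_1\Pi\ \text{ on }\mathcal R,\qquad\eta:=1-\lambda_1(1+\gamma)\ge0. \tag{14}
$$

**STEP 2. A positive polynomial kernel.** On the $j$-th factor, consider the symmetric Markov kernel proportional to $(r_j+\operatorname{Re}\operatorname{tr}XX'^*)^m$. It concentrates at $X'=X$ as $m\to\infty$.

This kernel maps the coordinate function $X$ to $s_{j,m}X$ for a real number $s_{j,m}$. To see this, evaluate the image at $X=[I,0]$. The result is fixed by the stabilizer of $[I,0]$ in $\mathrm U(r_j)\times\mathrm U(p_j)$ and by conjugation, so it is a real multiple of $[I,0]$. Equivariance extends this to all $X$, and concentration gives $s_{j,m}\to1$.

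For large $m$, put $s_m:=(1-1/m)\min_js_{j,m}>0$. Mix the $j$-th kernel, with weight $s_m/s_{j,m}$, and the constant kernel 1. Let $S_m$ be the operator whose kernel is the product of these mixtures over $j$. This kernel is a strictly positive symmetric polynomial. The operator $S_m$ is a self-adjoint contraction that fixes constants, equals $s_m$ on $\mathcal H$, and tends strongly to $I$. In particular, it preserves $\mathcal R$.

By (14),
$$
S_mTS_m\preceq\eta I-\lambda_1S_m\Pi S_m\quad\text{on }\mathcal R.
$$
Since $\Pi$ has finite rank, $S_m\Pi S_m\to\Pi$ in operator norm. On $\mathcal H$, the operator $I-S_mTS_m$ equals $\lambda_2:=1-s_m^2e^{-t\lambda_0}$, which tends to $\lambda_1$. Hence, for large $m$, the operator $I-S_mTS_m$ is admissible with value $\lambda_2\in(0,1)$.

Fix such an $m$. The kernel $k(\omega,\omega')$ of $S_mTS_m$ is symmetric and is a polynomial of degree at most some $D\ge2$ in each variable. It is strictly positive by Step 1.

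**STEP 3. A finite weighted graph.** By Lemma B.2, choose rational points $\omega_1,\dots,\omega_{n_0}\in\Omega$ and positive rational masses $\mu_i$ that integrate all polynomials of degree at most $2D$ exactly. The polynomials of degree at most $D$ then embed isometrically into $L^2(\mu)$. The operator
$$
f\mapsto\sum_l\mu_l\,k(\cdot,\omega_l)f(\omega_l)
$$
agrees with $S_mTS_m$ on these polynomials and vanishes on their orthogonal complement.

Put $w_{il}:=\mu_i\mu_lk(\omega_i,\omega_l)>0$. The identity minus this operator is
$$
(\Lambda f)_i=\frac1{\mu_i}\sum_{l\ne i}w_{il}(f_i-f_l).
$$
It is admissible with value $\lambda_2$. On the polynomials this follows from Step 2, and on their complement it follows from $1/\lambda_2>1$.

**STEP 4. Integer degrees.** The space $\mathcal H$ is spanned by the real and imaginary parts of the entries, and these take rational values at the points $\omega_i$. The requirement that $\Lambda=\lambda$ on $\mathcal H$ is thus a homogeneous linear system in $((w_{il})_{i<l},\lambda)$ with rational coefficients. Its rational solutions are dense among its real solutions.

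Positivity of the weights is an open condition, and so is the inequality in (10) for some $\gamma>0$, because the space is finite-dimensional. We may therefore assume that the weights are rational. After multiplying $(w,\lambda)$ by a common integer, all the numbers $d_{il}:=w_{il}/\mu_i$ are positive integers.

**STEP 5. Removing the weights.** Take a large integer $N$ such that all $N\mu_i$ and $N\mu_i\mu_l/w_{il}$ are integers. Replace the point $\omega_i$ by a clique of $N\mu_i$ vertices, all mapped to $\omega_i$. Between cliques $i$ and $l$, place $N\mu_i\mu_l/w_{il}$ disjoint complete bipartite graphs, each with $d_{li}$ vertices in clique $i$ and $d_{il}$ vertices in clique $l$. These cover both cliques, so every vertex of clique $i$ has exactly $d_{il}$ neighbors in clique $l$.

The resulting graph $G_J$ is simple and connected, and the uniform measure on its vertices projects to $\mu$. Its Laplacian acts as $\Lambda$ on functions that are constant on cliques. The orthogonal complement of these functions is invariant, and there the clique edges alone give $L\succeq N\min_i\mu_i$. This exceeds $\lambda$ for large $N$, so $L$ is admissible. $\square$

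### A.3 Proof of Lemma 6.3

Let $x_i$ range over all rows of $X_0,\dots,X_J$, and let $\mathcal I_j$ index the rows of $X_j$. Multiplying each row by its own phase preserves $\Omega$. In a polynomial identity on $\Omega$, the parts belonging to different characters of this torus therefore vanish separately. We use two facts about a constant matrix $B$.

**(a)** If $x_i$ and $x_l$ belong to different factors and $x_iBx_l^*\equiv0$ or $\bar x_iBx_l^*\equiv0$, then $B=0$. This holds because the two rows are arbitrary unit vectors.

**(b)** If $x_i$ and $x_l$ belong to the same factor, $x_iBx_l^*\equiv0$ and $\operatorname{tr}B=0$, then $B=0$. For $i=l$ this follows by polarization. For $i\ne l$, every vector is a left eigenvector of $B$, so $B$ is a scalar matrix of trace zero.

The matrix $A:=\int VY^*$ is skew-Hermitian. Replacing $V$ by $V-AY$, we may assume $\int VY^*=0$.

Partition $V$ into blocks as in (12). For $k\in\mathcal I_{j_a}$, write row $k$ of block $(a,b)$ as $\sum_i(x_iB_{ki}^{ab}+\bar x_iC_{ki}^{ab})$ with constant matrices. The normalization means that $\operatorname{tr}B_{kl}^{ab}=0$ for all $l\in\mathcal I_{j_b}$. The tangency condition says that, for $k\in\mathcal I_{j_a}$ and $l\in\mathcal I_{j_b}$,
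$$
\sum_i(x_iB_{ki}^{ab}+\bar x_iC_{ki}^{ab})x_l^*+\sum_ix_k(x_iB_{li}^{ba}+\bar x_iC_{li}^{ba})^*=0. \tag{15}
$$
The four kinds of terms have characters $e_i-e_l$, $-e_i-e_l$, $e_k-e_i$ and $e_k+e_i$.

Each character $-e_i-e_l$ occurs only once, so $\bar x_iC_{ki}^{ab}x_l^*\equiv0$ for all $l\in\mathcal I_{j_b}$. If $i\notin\mathcal I_{j_b}$, then (a) gives $C_{ki}^{ab}=0$. If $i\in\mathcal I_{j_b}$, the choice $l=i$ shows that $\bar x_iC_{ki}^{ab}$ is orthogonal to $x_i$. When $j_b\ge1$, a choice $l\ne i$ shows that it is also orthogonal to $x_i^\perp$, and when $j_b=0$ that space is zero. Hence $C_{ki}^{ab}=0$ in every case.

Next let $i\ne k$, and choose $l\in\mathcal I_{j_b}$ with $l\ne i$. The character $e_i-e_l$ occurs only once in (15), so $x_iB_{ki}^{ab}x_l^*\equiv0$. By (a) or (b), $B_{ki}^{ab}=0$. If no such $l$ exists, then $j_b=0$ and $i\in\mathcal I_0$. In that case $B_{ki}^{ab}$ is a $1\times1$ matrix of trace zero, so it vanishes too.

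Identity (15) now reads
$$
x_k\big(B_{kk}^{ab}+(B_{ll}^{ba})^*\big)x_l^*\equiv0.
$$
Using (a) when $j_a\ne j_b$ and (b) when $j_a=j_b$, we obtain $B_{kk}^{ab}=-(B_{ll}^{ba})^*$ for all $k$ and $l$. Thus $B_{kk}^{ab}=:B^{ab}$ does not depend on $k$, the block matrix $B=(B^{ab})$ is skew-Hermitian, and $V=YB$. $\square$

## Appendix B Supporting Lemmas

**Lemma B.1 ([9, Chapters IV and V]).** *In a finite-dimensional unitary representation of $\mathrm U(m)$, the matrix units act as operators satisfying $E_{ab}^*=E_{ba}$ and $[E_{ab},E_{ba}]=E_{aa}-E_{bb}$.*

*A nonzero vector $h$ with $E_{ab}h=0$ for $a<b$ and $E_{aa}h=\mu_ah$ for all $a$ generates an irreducible representation, and $\mu_1\ge\dots\ge\mu_m$ are integers. Every irreducible representation arises in this way. On it,*
$$
\sum_aE_{aa}=\sum_a\mu_a,\qquad\sum_{a,b}E_{ab}E_{ba}=\sum_a\mu_a^2+\sum_{a<b}(\mu_a-\mu_b).
$$
*On polynomials on $\mathrm U(m)$, the Casimir operators of left and right translation coincide. By the Peter–Weyl theorem, the isotypic component of highest weight $(1,0,\dots,0)$ for the action (7) is the span of the matrix entries.*

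The next lemma is a rational version of Tchakaloff's theorem [22]. A point of $\Omega$ is *rational* if its entries lie in $\mathbb Q(i)$.

**Lemma B.2 (Rational Cubature).** *For every $D$ there are finitely many rational points of $\Omega$ and positive rational masses that integrate all polynomials of degree at most $D$ exactly.*

*Proof.* Rational points are dense, by the Cayley transform. Let $\Phi$ list the monomials of degree at most $D$ in the real coordinates. The vector $\int\Phi$ is rational, because Haar integrals of monomials in the entries of a unitary matrix and their conjugates are rational by the Weingarten formula [5].

Let $\mathcal C$ be the convex hull of the values of $\Phi$ at rational points. Its closure is the convex hull of $\Phi(\Omega)$ and contains $\int\Phi$. An affine function that is nonnegative and not identically zero on $\Phi(\Omega)$ has positive integral, since the measure has full support. Hence $\int\Phi$ lies in the relative interior of the closure of $\mathcal C$, and therefore in $\mathcal C$.

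So $\int\Phi$ is a convex combination of the values of $\Phi$ at finitely many rational points. The possible masses form a nonempty rational polytope. Take a vertex of this polytope and discard the points of mass zero. $\square$

**Lemma B.3 (Consequence of the Morse–Bott Lemma [2]).** *Let $F$ be a smooth function on a compact Riemannian manifold. Let $\mathcal O$ be a compact connected submanifold of critical points, at each of which the Hessian is positive semidefinite with kernel equal to the tangent space of $\mathcal O$. Then $\mathcal O$ has a compact neighborhood $\mathcal N$ such that $F>F|_{\mathcal O}$ and $\operatorname{grad}F\ne0$ on $\mathcal N\setminus\mathcal O$.*
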